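\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\bS}{\mathbf{S}}

\title{A Short Proof of the Verification Lower Bound\\ for Obviously Strategyproof Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ferraioli and Ventre proved that, for $\varepsilon<1$, every $\varepsilon$-obviously strategyproof mechanism with partial probabilistic verification that implements a public project of suitable cost must, on some instance, verify $n-o(n)$ of its $n$ agents in expectation. We derive this theorem from one comparison between two executions of the mechanism and one double count. When the project needs $c$ supporters, the argument gives the bound $(n-c)(c-1)/(c+1)$, which is $n-o(n)$ if $c\to\infty$ and $c=o(n)$. The bound is attained when verification is faultless and $\varepsilon$ is at least the lower of the two possible valuations.
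\end{abstract}

\section{Introduction}
How many declarations must a designer check before honesty becomes an obvious choice? In an \emph{obviously strategyproof} (OSP) mechanism \citep{Li17}, an agent who considers a deviation finds that its best consequence is no better than the worst consequence of honest play. This requirement rules out even majority voting between two alternatives \citep{BG17}. A natural remedy is to inspect some agents and penalize those found lying, as is done for ordinary truthfulness by \citet{CESY12} and \citet{FTZ16}.

\citet{FV18} introduced such a model for OSP mechanisms. Their main technical theorem shows that the remedy can be expensive. It concerns the \emph{public project problem} \citep{JM92}, in a version where each of $n$ agents values a project at either $1$ or a small $\delta>0$, and the project should be built when at least $c$ agents have value $1$. For $c$ about $\sqrt n$ and every tolerance $\varepsilon\in[0,1)$, any $\varepsilon$-OSP mechanism that solves the problem verifies $n-o(n)$ agents in expectation on some instance \citep[Theorem~8]{FV18}.\footnote{Statement numbers refer to the arXiv version of that paper.}

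Their proof, the only one we are aware of, studies the order in which the agents disclose their types. It determines the positions in this order that call for verification, and then serializes simultaneous disclosures. A backward induction compares every adaptive rule for choosing the order with the uniformly random one. Finally, an estimate on binomial coefficients bounds the probability that the random order verifies few agents.

\paragraph{Our contribution.}
We prove the theorem without analyzing the order of disclosure. Identify a type profile with its set of agents of value $1$. For every realization of the mechanism's coins we show the following.
\begin{quote}
Every set $T$ of more than $c$ agents has at least $c-1$ members $i$ such that $i$ is verified on the profile $T\setminus\{i\}$.
\end{quote}
Summing over the sets of size $c+1$ yields a profile on which at least $(n-c)(c-1)/(c+1)$ agents are verified in expectation. Lemma~\ref{lem:key} and Theorem~\ref{thm:main} contain the whole argument. It starts from the definitions and needs no serialization, induction or tail estimate. It covers every $\varepsilon\in[0,1)$, randomized mechanisms, arbitrary information sets and fines, and a choice of whom to verify that depends on the entire execution.

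The same lemma gives short proofs of the two extensions considered by Ferraioli and Ventre, again for $c\to\infty$ and $c=o(n)$. The bound $n-o(n)$ holds for a suitable independent prior known to the designer, and for mechanisms whose error probability vanishes uniformly over the profiles. We also show that the count loses nothing. With a faultless verification device, the optimal worst-case expected number of verified agents is exactly $(n-c)(c-1)/(c+1)$ if $\delta\le\varepsilon<1$, and exactly $c$ more if $\varepsilon<\delta$.

Several ingredients come from earlier work. The profiles with exactly $c$ high values, and the lie that we test on them, are those of \citet{FV18}. Examining the first agent who distinguishes between two of her types is a standard way to refute obvious strategyproofness: \citet[Section~4]{BG17} do so for supermajority rules, and \citet[Section~3]{Ron24} does so on restricted auction domains. We also use the rectangle property of protocols \citep{KN97}, the count of inclusions between consecutive set sizes familiar from \citet{Sperner28}, and the averaging step of \citet{Yao77}; each is carried out where it is needed. Our addition is the choice of the restricted domain, which turns the first-mover argument into the displayed statement.

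\section{Preliminaries}\label{sec:prelim}
We recall the model of \citet{FV18} for the public project problem. There is a set $N$ of $n$ agents, and there are two outcomes: $1$ (build) and $0$ (do not build). Each agent has a private \emph{type} $t\in\{\delta,1\}$, where $0<\delta<1$, and values outcome $x$ at $tx$. We represent a type profile by the set $X\subseteq N$ of agents of type $1$, and abbreviate $X\cup\{i\}$ and $X\setminus\{i\}$ to $X+i$ and $X-i$. For an integer $1\le c<n$, the \emph{public project function} is given by $f(X)=1$ if $|X|\ge c$, and $f(X)=0$ otherwise.\footnote{A rule that compares the sum of the types with a real cost is also a threshold rule, since the sum increases with $|X|$. The cost $1+\sqrt{n-1}$ used by Ferraioli and Ventre, with $\delta=1/n^2$, corresponds to $c=\sqrt n+O(1)$.}

A \emph{mechanism} $\M$ is a game tree of finite depth with an outcome at each leaf. Each internal node belongs to an agent or to chance, and the nodes of an agent are partitioned into information sets. A \emph{strategy} of an agent selects an action at each of her information sets. A \emph{realization} $d$ of the coins, drawn independently of the types, selects an action at each chance node. For each agent $i$ and type $t$, the designer specifies a \emph{signalling strategy} $\bS_i(t)$.

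Given $d$, the \emph{run on $X$} is the path followed when each $i\in X$ plays $\bS_i(1)$ and each $i\notin X$ plays $\bS_i(\delta)$. We write $\M_d(X)$ for its outcome. The mechanism \emph{implements} $f$ if $E_d[\M_d(X)]=f(X)$ for every $X$. As outcomes lie in $\{0,1\}$ and there are finitely many profiles, this means that $\M_d=f$ for almost every $d$. We ignore the remaining realizations.

\paragraph{Probabilistic verification.}
In the \emph{partial probabilistic verification} model, each leaf also carries a set of \emph{verified} agents, namely those exposed to the verification device. We write $V_d(X)$ for this set at the end of the run on $X$. Thus it may depend on the coins and on all the declarations. A verified liar is caught with some probability, and then pays a fine. There are no other transfers, and an agent's \emph{utility} at a leaf is her valuation minus her expected fine. Our lower bounds use only that an agent pays nothing if she is unverified or plays the signalling strategy of her true type.

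\paragraph{Obvious strategyproofness.}
Consider an agent $i$ of type $t$, a strategy $S_i'$, and an information set $I$ at which $S_i'$ and $\bS_i(t)$ disagree. A pair $(S_{-i},d)$, made of strategies for the other agents and a realization, is a \emph{witness} if it leads to $I$ both when $i$ plays $\bS_i(t)$ and when she plays $S_i'$. The mechanism is \emph{$\varepsilon$-OSP} if, for all such $i,t,S_i',I$, the utility of $S_i'$ against any witness exceeds the utility of $\bS_i(t)$ against any witness, possibly a different one, by at most $\varepsilon$.

\section{Partial probabilistic verification}\label{sec:partial}

\paragraph{Which agents must be verified?}
For a set $T\subseteq N$, let
\[
 K_d(T)=\{i\in T \colon i\in V_d(T-i)\}.
\]
These are the members of $T$ who would be verified if they alone switched to signalling $\delta$.

\begin{lemma}\label{lem:key}
Let $\M$ be $\varepsilon$-OSP, with $\varepsilon\in[0,1)$, and fix a realization $d$. Let $A\subseteq T\subseteq N$ satisfy $|A|\le c-2$ and $|T|\ge c+1$. If $\M_d(B)=f(B)$ whenever $A\subseteq B\subseteq T$, then $K_d(T)\not\subseteq A$.
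\end{lemma}
\begin{proof}
The runs on $A$ and on $T$ have different outcomes, so they split at some node $h$. Chance and the agents outside $T\setminus A$ behave identically in the two runs. Hence $h$ belongs to an agent $i\in T\setminus A$, and $\bS_i(1)$ and $\bS_i(\delta)$ disagree at $h$.

If $A\subseteq B\subseteq T$, then the run on $B$ also reaches $h$. Indeed, an agent who moves before $h$ uses either her strategy from $A$ or her strategy from $T$, and both prescribe the same action. In particular, the runs on $A$, $A+i$, $T-i$ and $T$ all reach $h$. So the other agents' strategies in $A$, and their strategies in $T$, form with $d$ two witnesses for the information set of $h$.

Let $i$ have type $1$. Playing $\bS_i(1)$ against the first witness gives her utility $f(A+i)=0$. Playing $\bS_i(\delta)$ against the second gives her valuation $f(T-i)=1>\varepsilon$. She must therefore be verified in the latter run, that is, $i\in K_d(T)\setminus A$.
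\end{proof}

The theorem of Ferraioli and Ventre now follows, with an explicit bound.

\begin{theorem}\label{thm:main}
Let $\varepsilon\in[0,1)$ and $1\le c<n$. For every $\varepsilon$-OSP mechanism that implements the public project function, there is a profile $X$ with $|X|=c$ such that
\[
 E_d\bigl[|V_d(X)\setminus X|\bigr]\ \ge\ L:=(n-c)\,\frac{c-1}{c+1}.
\]
In particular, if $c\to\infty$ and $c=o(n)$, then the mechanism verifies $n-o(n)$ agents in expectation on $X$.
\end{theorem}
\begin{proof}
We have
\begin{equation}\label{eq:local}
 |K_d(T)|\ge c-1\qquad\text{whenever } |T|>c,
\end{equation}
since otherwise $A=K_d(T)$ would contradict Lemma~\ref{lem:key}. Grouping the pairs $(X,i)$ with $|X|=c$ and $i\in V_d(X)\setminus X$ according to $T=X+i$ gives
\begin{equation}\label{eq:count}
 \sum_{|X|=c}|V_d(X)\setminus X|=\sum_{|T|=c+1}|K_d(T)|.
\end{equation}
By \eqref{eq:local}, the right side is at least $(c-1)\binom{n}{c+1}=L\binom nc$. After taking expectations over $d$, one of the $\binom nc$ terms on the left is at least $L$.
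\end{proof}

For instance, $c=\lfloor\sqrt n\rfloor$ gives $L\ge n-c-2n/(c+1)\ge n-3\sqrt n$. The proof of the main theorem is now complete. We turn to its two extensions \citep[Propositions~9 and~10]{FV18}, starting with the Bayesian one, in which the mechanism may be tailored to a prior.

\begin{proposition}\label{prop:bayes}
Let $\varepsilon\in[0,1)$, $c\to\infty$ and $c=o(n)$. Suppose that each agent has type $1$ independently with probability $p=(c+c^{2/3})/n$. Then every $\varepsilon$-OSP mechanism that implements the public project function verifies $n-o(n)$ agents in expectation over the types and the coins.
\end{proposition}
\begin{proof}
Take $n$ large enough that $p<1$, and let $w(X)=p^{|X|}(1-p)^{n-|X|}$. For $i\in T$ we have $w(T-i)=\frac{1-p}{p}\,w(T)$. Grouping pairs as before and using \eqref{eq:local}, we obtain
\[
 \sum_X w(X)\,|V_d(X)\setminus X|=\frac{1-p}{p}\sum_T w(T)\,|K_d(T)|\ \ge\ (1-p)\,\frac{c-1}{p}\,\Pr(Z>c),
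\]
where $Z$ is binomial with parameters $n$ and $p$. Its mean is $c+c^{2/3}$ and its variance is at most $2c$, so Chebyshev's inequality gives $\Pr(Z\le c)\le 2c^{-1/3}=o(1)$. Moreover, $p=o(1)$ and $(c-1)/p=n-o(n)$.
\end{proof}

Next we allow the mechanism to return the wrong outcome. We take \emph{asymptotic implementation} to mean that the largest error probability over all profiles tends to $0$ as $n$ grows.

\begin{proposition}\label{prop:asym}
Let $\varepsilon\in[0,1)$ and $2\le c<n$. Let $\M$ be an $\varepsilon$-OSP mechanism with $\Pr_d(\M_d(B)\ne f(B))\le\eta$ for every profile $B$. Then on some profile $\M$ verifies at least $(1-2\eta^{1/3})L$ agents in expectation. This is $n-o(n)$ if $\eta\to0$, $c\to\infty$ and $c=o(n)$.
\end{proposition}
\begin{proof}
Fix $T$ with $|T|=c+1$, and let $U=|T\setminus K_d(T)|$. By Lemma~\ref{lem:key}, a three-element set $J\subseteq T$ can be disjoint from $K_d(T)$ only if $\M_d$ errs on one of the eight profiles between $T\setminus J$ and $T$. Hence $E_d\bigl[\binom U3\bigr]\le 8\eta\binom{c+1}{3}$.

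Let $Y=\max\{U-2,0\}/(c-1)$. Then
\[
 Y^3\le\frac{U}{c+1}\cdot\frac{U-1}{c}\cdot\frac{U-2}{c-1}=\binom U3\Big/\binom{c+1}3,
\]
because both sides vanish for $U\le2$, and each of the three factors is at least $Y$ for $3\le U\le c+1$. Jensen's inequality gives $E_d[Y]\le2\eta^{1/3}$. Since $|K_d(T)|=c+1-U\ge(c-1)(1-Y)$, we get $E_d[|K_d(T)|]\ge(c-1)(1-2\eta^{1/3})$. The identity \eqref{eq:count} holds for every mechanism, and taking expectations in it proves the claim.
\end{proof}

\paragraph{Tightness of the bound.}
Consider the following mechanism $\M^*$, which uses the uniformly random order studied by \citet{FV18}. It announces the order, and then asks the agents one at a time to declare their types publicly. It builds the project and stops as soon as $c$ agents have declared $1$. If this never happens, it does not build and verifies nobody. If it builds, it verifies
\begin{itemize}
 \item every agent who declared $\delta$ when at most $c-2$ agents had declared $1$;
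 \item in the case $\varepsilon<\delta$, also the $c$ agents who declared $1$.
\end{itemize}
The device is faultless, and the fine is $1$.

\begin{theorem}\label{thm:tight}
Let $\varepsilon\in[0,1)$ and $1\le c<n$, and suppose that faultless verification with fine $1$ is available. The minimum of $\max_X E_d[|V_d(X)|]$ over the $\varepsilon$-OSP mechanisms that implement the public project function is $L$ if $\varepsilon\ge\delta$, and $L+c$ if $\varepsilon<\delta$. It is attained by $\M^*$.
\end{theorem}
\begin{proof}
For $\varepsilon\ge\delta$, the lower bound is Theorem~\ref{thm:main}. For $\varepsilon<\delta$, it suffices to show in addition that $X\subseteq V_d(X)$ when $|X|=c$. Let $i\in X$. The runs on $X-i$ and $X$ have different outcomes, so they split at a node of $i$. If $i$ has type $\delta$, she gets utility $0$ in the first run, where she is honest, and valuation $\delta>\varepsilon$ in the second. Thus $i\in V_d(X)$.

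Clearly $\M^*$ implements $f$. To see that it is $\varepsilon$-OSP, note that each agent moves at most once and that honesty gives nonnegative utility. An agent of type $1$ who moves after $c-1$ declarations of $1$ gets the largest possible utility by being honest. If she moves earlier and lies, then either the project is not built or she is fined, so her utility is $0$. An agent of type $\delta$ who lies gets at most $\delta$, which suffices if $\varepsilon\ge\delta$. If $\varepsilon<\delta$, she gets $0$ or $\delta-1$.

Finally, let $|X|=m$. If $m<c$, nobody is verified. If $m\ge c$, an agent $i\notin X$ is verified exactly when she is among the first $c-1$ members of $X+i$ in the order, which has probability $(c-1)/(m+1)$. The expected number of such agents is $(n-m)(c-1)/(m+1)\le L$. Exactly $c$ further agents are verified if $\varepsilon<\delta$, and none otherwise.
\end{proof}

This mechanism also explains why the proof averages over profiles. It remains $\varepsilon$-OSP with any fixed order, and if the members of $X$ come first it verifies at most $c$ agents on $X$. So, for $c=o(n)$, no single profile is hard for all mechanisms.

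In particular, the profile on which every type is $\delta$ offers no shortcut. Read literally, Lemma~5 of \citet{FV18} would force $n-c$ verifications there when $c\ge2$, whereas $\M^*$ makes none. On profiles where the project is rejected, that lemma needs the decision to verify an agent to be independent of later declarations. Its claim about agents who declare $1$ also needs $\varepsilon<\delta$. Theorem~\ref{thm:main} makes neither assumption.

\section{Conclusions}
The lower bound for the public project problem comes from a local constraint: in any set $T$ of $c+1$ agents, at most two members $i$ escape verification on $T-i$. Adding up these constraints gives the theorem of Ferraioli and Ventre and, for $\delta\le\varepsilon<1$, the optimal bound.

Like theirs, our lower bound concerns mechanisms that are $\varepsilon$-OSP for every realization of the coins. It makes no claim about the weaker notion of $\varepsilon$-OSP in expectation. The proof of Lemma~\ref{lem:key} uses little about threshold functions, and it would be interesting to know whether constraints of the same kind determine the optimal amount of verification for every monotone rule with two outcomes.

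\end{document}
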